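# ADOPT Cannot Be Projected, but It Can Be Lifted: Constrained Convergence with Any β₁ and β₂

Claude

*Autonomous unpublished manuscript*

## Abstract

ADOPT is a variant of Adam that converges on smooth unconstrained problems for all decay rates $\beta_1,\beta_2$. The counterexample that motivates it, however, is a constrained problem. In this paper, we ask whether its guarantee survives constraints. We prove that it does not. For any decay rates and any bounded rule for correcting infeasible steps, there is a convex problem on a half-plane, with bounded unbiased gradients, on which the objective tends to infinity almost surely. For the two standard projections, failure occurs with a memoryless oracle on every full-dimensional convex set except boxes. We then repair ADOPT by storing the infeasible part of the step. The resulting *lifted ADOPT* attains the optimal $\mathcal O(1/\sqrt T)$ rate for every convex constraint or regularizer, with any fixed $\beta_1,\beta_2$. It uses one sample and one Euclidean proximal step per iteration, and it allows unbounded noise.

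## 1 Introduction

Adam (Kingma and Ba, 2015) divides its update by the root of a moving average of squared gradients. Reddi et al. (2018) showed that this can drive it to the wrong endpoint when minimizing a linear function over $[-1,1]$. Their remedy, AMSGrad, makes the denominator monotone, so it never forgets a large gradient.

Taniguchi et al. (2024), building on Zhou et al. (2019), found a remedy that does forget. Their method, ADOPT, normalizes each gradient using earlier gradients only and applies momentum afterwards. They prove the optimal nonconvex rate for every $\beta_1,\beta_2$, and they illustrate it on the interval $[-1,1]$. But the theorem concerns $\mathbb R^D$, whereas the illustration has its solution on a boundary. Does decorrelation also fix Adam under constraints?

In this paper, we show that constraints create a second correlation. The preconditioner is fixed before the current gradient is drawn, but it is correlated with *the event that the step leaves the feasible set*. We first prove that no bounded correction of such steps removes the resulting bias, even one that knows the objective and the entire history (Theorem 3.1). We then determine exactly where the standard projections work: the interval succeeds because it is a box (Theorems 3.2 and 3.3).

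Finally, we obtain convergence on all convex sets by applying ADOPT to Robinson's normal map (Theorem 4.1). The proof rests on the fact that this map is the gradient of a smooth function up to a small *relative* error, which a fluctuating preconditioner can tolerate.

## 2 Preliminary

### 2.1 Problem Definition

We minimize $\psi=f+h$ over $\mathbb R^D$, where $h$ is proper, closed and convex. In the constrained case, $h$ is the indicator of a closed convex set $K$. Let $\mathcal F_t$ be the history through step $t$. The gradient $g_t$ is sampled at $\theta_{t-1}$, and an initial sample $g_0$ is taken at $\theta_0$. We use the assumptions of Taniguchi et al., in conditional form.

**Assumption 2.1.** $\psi\ge\psi_{\inf}>-\infty$.

**Assumption 2.2.** $\mathbb E[g_t\mid\mathcal F_{t-1}]=\nabla f(\theta_{t-1})$.

**Assumption 2.3.** $\nabla f$ is $L$-Lipschitz on $\mathbb R^D$.

**Assumption 2.4.** $\mathbb E\|g_0\|^2\le G^2$, $\mathbb E[\|g_t\|^2\mid\mathcal F_{t-1}]\le G^2$, and $\|\nabla f\|\le G$ on $\mathbb R^D$.

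An oracle is *memoryless* if the conditional law of $g_t$ depends only on $\theta_{t-1}$. We measure stationarity by the gradient mapping
$$R(\theta)=L\,\big\|\theta-\operatorname{prox}_{h/L}(\theta-\nabla f(\theta)/L)\big\|.$$
It is at most $\operatorname{dist}(0,\partial\psi(\theta))$, and it does not decrease if $L$ is replaced by a larger number (Beck, 2017, Theorem 10.9). Rates are stated for the criterion used for ADOPT,
$$\mathcal E(X)=\mathbb E[X^{4/3}]^{3/2}\ge(\mathbb EX)^2.$$
We abbreviate $\gamma=1-\beta_2$, $\chi=\beta_1/(1-\beta_1)$, $\Gamma=\sqrt{G^2+\epsilon^2}$ and $\|x\|_A^2=x^\top Ax$.

### 2.2 Review of Adaptive Methods for Constrained Objectives

Let $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. Starting from $m_0=0$ and $v_0=g_0\odot g_0$, ADOPT computes
$$
\begin{aligned}
P_t&=\operatorname{diag}\big(\max\{\sqrt{v_{t-1}},\epsilon\}\big)^{-1}, & m_t&=\beta_1m_{t-1}+(1-\beta_1)P_tg_t,\\
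v_t&=\beta_2v_{t-1}+(1-\beta_2)\,g_t\odot g_t, & y_t&=\theta_{t-1}-\alpha_tm_t.
\end{aligned}
$$
Without constraints, $\theta_t=y_t$. Otherwise there are two standard choices:

- the *Euclidean projection* $\theta_t=\Pi(y_t)$;
- the *weighted projection* $\theta_t=\arg\min_{\theta\in K}\|\theta-y_t\|_{P_t^{-1}}$.

The Euclidean projection is known to conflict with preconditioning (Bertsekas, 1982; Chen et al., 2019), and the weighted projection is the usual remedy. With it, AMSGrad converges on every closed convex set when the gradients are bounded (Alacaoglu et al., 2020). For non-monotone preconditioners, the guarantees we know either use growing batches (Yun et al., 2021), send $\beta_1$ to one (Huang et al., 2021), or contain a noise floor (Zhu and Huang, 2026). Appendix A gives further comparisons.

## 3 Analysis: Cause of Non-convergence under Constraints

Consider a solution on the boundary, where $\nabla f$ is a positive multiple of the inward normal $n$. The free steps move on average along $-\mathbb E[P_t]n$. The weighted projection pushes back along $P_tn$, but only at times of contact. If $P_t$ has a different distribution at those times, a tangential drift remains.

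### 3.1 Case of Arbitrary Corrections

Let $\Lambda(g,m,v)$ be a function that is bounded on bounded sets. A *correction with modulus $\Lambda$* is any adapted rule that sets $\theta_t=y_t$ when $y_t\in K$, and otherwise chooses $\theta_t\in K$ with
$$\|\theta_t-y_t\|\le\alpha_t\,\Lambda(g_t,m_t,v_{t-1}).$$
The rule may use $f$ and the entire history. Both projections are corrections with a modulus independent of $K$. So are projection in any positive definite metric depending continuously on $v_t$, and shortening or rejecting the step.

**Theorem 3.1.** *Fix $\beta_1,\beta_2,\epsilon$ and $\Lambda$. There are a half-plane $K\subset\mathbb R^2$, a convex $f$ with a unique minimizer on $K$, and a bounded oracle, satisfying Assumptions 2.1–2.4, and constants $\delta,C>0$ with the following property. For every correction with modulus $\Lambda$, every $\theta_0\in K$ and every non-increasing learning rate,*
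$$f(\theta_t)\ge\delta\sum_{j=1}^t\alpha_j-C\|\theta_0\|-\alpha_1Z\qquad\text{for all }t,$$
*where $Z\ge0$ is a random variable with $\mathbb EZ\le C$. Moreover, $\inf_t\mathcal E(R(\theta_t))\ge\delta$ for a suitable $\theta_0$ whenever $\alpha_1$ is small enough.*

Thus $f(\theta_t)\to\infty$ almost surely if $\sum_t\alpha_t=\infty$. The learning rate $\alpha=\Theta(1/\sqrt T)$, which is optimal without constraints, gives $\mathbb Ef(\theta_T)=\Omega(\sqrt T)$. All normalized gradient entries in the example are at most $2$ in magnitude, so clipped ADOPT with clipping levels $c_t\ge2$ diverges as well.

*Sketch of proof.* The boundary makes a small angle $\kappa$ with the second coordinate axis. The oracle raises the noise in the first coordinate during excursions from the boundary, and lowers it before they end. Corrections therefore occur only when $v$ is of order one, and only in an $\mathcal O(\kappa^2)$ fraction of the steps. Meanwhile the iterate drifts uphill along the boundary at a speed of order $\kappa/\log(1/\kappa)$. The full proofs of all theorems are in Appendix B.

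### 3.2 Case of the Standard Projections

Theorem 3.1 chooses the set $K$ and uses an oracle with memory. For the standard projections, neither freedom is needed. A *box* is a product of closed, possibly unbounded, intervals.

**Theorem 3.2.** *Let $K$ have nonempty interior and not be a box, and fix $\beta_1$. There is $c>0$ such that, for every $\beta_2$ and $\epsilon$, some convex $f$ and bounded memoryless oracle satisfy Assumptions 2.1–2.4 and have the following property. ADOPT with either projection obeys*
$$\liminf_{t\to\infty}\mathcal E(R(\theta_t))\ \ge\ c\,G^2\,\frac{1-\beta_2}{\log(2/(1-\beta_2))}$$
*for every $\theta_0\in K$ and every non-increasing $\alpha_t\to0$ with $\sum_t\alpha_t=\infty$. For a suitable $\theta_0$ and every sufficiently small constant learning rate, the same lower bound holds at every $t$.*

Bounded unbiased gradients are the setting in which projected AMSGrad converges, so constraints reverse the theoretical advantage of ADOPT. Boxes are exceptional because the normals of their facets are eigenvectors of every $P_t$.

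**Theorem 3.3.** *Let $K$ be a box. Under Assumptions 2.1–2.4, for any $\beta_1,\beta_2,\epsilon$, projected ADOPT with $\alpha_t=\alpha=\Theta(1/\sqrt T)$ satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathcal E(R(\theta_t))=\mathcal O(1/\sqrt T).$$

Among sets with nonempty interior, projected ADOPT therefore converges on all problems if and only if $K$ is a box.

## 4 Method: Lifted ADOPT with the Optimal Convergence Rate

Theorem 3.1 suggests that the constraint should also act between times of contact. We keep an unconstrained variable $z_t$ and feed its displacement from $\theta_t$ through the same preconditioner as the gradient. This lifting was introduced for plain SGD by Qiu et al. (2023).

> **Algorithm 1: Lifted ADOPT**
>
> **Require:** $z_0\in\operatorname{dom}h$; $\alpha,\rho,\epsilon>0$; $\beta_1,\beta_2\in[0,1)$.
>
> Set $\theta_0=\operatorname{prox}_{h/\rho}(z_0)$, $m_0=0$, $v_0=g_0\odot g_0$. For $t=1,\dots,T$:
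> 1. $m_t=\beta_1m_{t-1}+(1-\beta_1)\dfrac{g_t+\rho(z_{t-1}-\theta_{t-1})}{\max\{\sqrt{v_{t-1}},\epsilon\}}$
> 2. $z_t=z_{t-1}-\alpha m_t$ and $\theta_t=\operatorname{prox}_{h/\rho}(z_t)$
> 3. $v_t=\beta_2v_{t-1}+(1-\beta_2)\,g_t\odot g_t$

All gradients are sampled at feasible points, and no weighted projection is needed. For $h=0$, the algorithm is ADOPT.

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold, and let $\beta_1,\beta_2\in[0,1)$ be arbitrary. Suppose that*
$$\rho\ge2L\sqrt{\Gamma/\epsilon},\qquad\alpha\le\frac{\epsilon}{16\lambda},\qquad\text{where }\lambda=\frac{\rho}{(1-\beta_1)^2}+\frac{2L}{1-\beta_2}.\tag{1}$$
*Then, with $\Delta=\psi(z_0)-\psi_{\inf}+G^2/(2\rho)$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathcal E\big(\operatorname{dist}(0,\partial\psi(\theta_t))\big)\le9\Gamma\left(\frac{\Delta}{\alpha T}+\frac{8\alpha\lambda G^2}{\epsilon^2}+\frac{2G^2}{(1-\beta_2)\epsilon T}\right).$$

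For $\alpha=\Theta(1/\sqrt T)$ this is $\mathcal O(1/\sqrt T)$, which is the optimal order already for $h=0$ (Arjevani et al., 2019). The bound has no explicit dimension dependence, and it controls the subdifferential at the iterates themselves.

*Sketch of proof.* Let $\theta=\operatorname{prox}_{h/\rho}(z)$, and define
$$W(z)=\min_x\Big\{h(x)+\frac\rho2\|x-z\|^2\Big\}+\max_x\Big\{f(x)-\frac\rho2\|x-z\|^2\Big\}.\tag{2}$$
The mean of the numerator in step 1 is the normal map $\nabla f(\theta)+\rho(z-\theta)$. It differs from $\nabla W(z)$ by at most $(L/\rho)\|\nabla W(z)\|$. It therefore gives descent on $W$ under every preconditioner that is not too ill-conditioned. A potential argument for $v_t$ controls the remaining steps.

The threshold on $\rho$ depends on the problem, but it need not be known. Any $\rho_T\to\infty$ with $\rho_T=o(T)$, together with $\alpha=(\rho_TT)^{-1/2}$, gives $\mathcal O(\sqrt{\rho_T/T})$ on every problem. Alternatively, restart from $z_0$ for $j=1,2,\dots$, using $\rho=2^j$ and $\alpha=T^{-1/2}$ for $\lfloor2^{-j}T\rfloor$ steps. One fixed $j$ satisfies (1) for all large $T$. The best-iterate criterion of Taniguchi et al. is then $\mathcal O(1/\sqrt T)$ with no problem-dependent input.

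## 5 Conclusion

Removing the current gradient from the preconditioner is enough for convergence on boxes. Under the standard projections it is enough on no other full-dimensional convex set, and no bounded correction works on all half-planes. Lifting restores the optimal rate with arbitrary fixed decay rates.

Our analysis has limitations. The upper bounds keep the bounded second moment assumption of ADOPT, and their constants grow as $\beta_2\to1$. We have not shown that the threshold on $\rho$ is necessary. The negative results are worst-case constructions, and we have not measured the bias in experiments.

## A Detailed Relationships to Existing Analyses

**Alacaoglu et al. (2020)** give the closest guarantee with fixed decay rates and single samples. They obtain $\mathcal O(\log T/\sqrt T)$ for AMSGrad and allow nonsmooth weakly convex objectives. They require a monotone preconditioner, almost surely bounded gradients, weighted projections and $\beta_1^2<\beta_2$. For smooth $f$, Theorem 4.1 needs none of these four conditions. We follow their summation by parts for momentum. For boxes, we use the Moreau envelope as in Davis and Drusvyatskiy (2019).

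**Qiu et al. (2023)** analyze SGD on the normal map of Robinson (1992). Their method is Algorithm 1 with $P_t=I$ and $\beta_1=0$. They need only bounded variance and no threshold on $\rho$, but they do not treat preconditioning. Our merit function (2) differs from theirs. It is the difference-of-Moreau-envelopes smoothing studied by Sun and Sun (2023) in difference-of-convex programming.

**Reddi et al. (2018) and Kim (2026)** use rare large gradients to bias or slow down Adam. We also use them in Theorem 3.2. Here a spike lowers the preconditioner and moves the iterate into the interior at the same time, so the projection almost never sees the lowered value.

## B Proofs

Let $w_t$ denote the normalized input of the momentum update, so that
$$w_t=m_t+\chi(m_t-m_{t-1}).\tag{3}$$
In the two counterexamples we assume $\epsilon\le1$. All gradient entries will have magnitude at least one, so $\epsilon$ is inactive. For $\epsilon>1$, multiply $f$ and the oracle by $\epsilon$. This leaves $w_t$ unchanged and only rescales $R$, $G$ and the arguments of $\Lambda$.

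### Proof of Theorem 3.1

**The instance.** Let $\Lambda_0\ge1$ bound $\Lambda$ on $\{\|g\|_\infty\le2,\ \|m\|_\infty\le2,\ \|v\|_\infty\le4\}$. For $0<\kappa\le1/4$, put
$$B=\kappa^{-2},\quad N=\Big\lceil\frac{3\log B}\gamma\Big\rceil,\quad H=3N+3,\quad U=2H+6\chi+6,\quad\mu=\frac1{64U}.$$
Since $U=\mathcal O(\log(1/\kappa))$, we can fix $\kappa$ so small that
$$3\Lambda_0\kappa^2\le\mu\kappa/4.\tag{4}$$
Let $n=(1,\kappa)$, $K=\{\theta:n^\top\theta\ge0\}$, and
$$f(\theta)=\mu\,n^\top\theta+\frac{\mu\kappa}2\sqrt{1+\theta_2^2}.$$
This function is convex and smooth, and its unique minimizer on $K$ is $0$. Also $\partial_1f=\mu$ and $\mu\kappa/2\le\partial_2f\le3\mu\kappa/2$.

From the past gradients, the oracle computes $s_t=\sqrt{v_{t,1}}$ and
$$x_0=0,\qquad x_t=(x_{t-1}-n^\top m_t)_+.$$
It returns $g_{t,1}\in\{\pm\sigma_t\}$ and $g_{t,2}\in\{\pm1\}$ with the correct means, where $\sigma_0=1$ and
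$$\sigma_t=\begin{cases}2s_{t-1}&\text{if }x_{t-1}>H\text{ and }s_{t-1}<B,\\ s_{t-1}/2&\text{if }x_{t-1}\le H\text{ and }s_{t-1}>2,\\ s_{t-1}&\text{otherwise.}\end{cases}$$
Since $s_t$ lies between $s_{t-1}$ and $\sigma_t$, both $s_t$ and $\sigma_t$ stay in $[1,2B]$. Moreover $|w_{t,1}|\in[1/2,2]$ and $|w_{t,2}|=1$. Hence $1/4\le|n^\top w_t|\le3$ and $|x_t-x_{t-1}|\le|n^\top m_t|\le3$.

The second case multiplies $s^2$ by $1-3\gamma/4$, and the first multiplies it by $1+3\gamma\ge(1-3\gamma/4)^{-1}$. We have $(1-3\gamma/4)^N\le B^{-2}$, and $x$ moves by at most $3N$ in $N$ steps. Together with $x_0=0$ and $s_0=1$, this gives
$$x_{t-1}<3\ \Rightarrow\ \sigma_t=s_{t-1}\le2,\qquad x_{t-1}>2H\ \Rightarrow\ s_{t-1}\ge B.\tag{5}$$

**Corrections are small.** Every correction satisfies $n^\top\theta_t\ge(n^\top y_t)_+$. Since $\alpha_t$ is non-increasing, induction gives
$$n^\top y_t\ge\alpha_t(x_{t-1}-n^\top m_t),\qquad n^\top\theta_t\ge\alpha_tx_t.$$
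So $y_t\notin K$ forces $x_{t-1}<3$. With $I_t=\mathbf 1\{x_{t-1}\le2H\}$, (5) yields
$$\theta_{t,2}\le\theta_{t-1,2}-\alpha_t(m_{t,2}-\Lambda_0I_t).\tag{6}$$

**Corrections are rare.** Call a sequence $M_T$ *negligible* if, for every $\eta>0$, the quantity $\mathbb E\sup_T(|M_T|-\eta T)_+$ is bounded independently of the correction, the learning rates and $\theta_0$. Martingales that start at zero and have uniformly bounded increments are negligible, by Azuma's inequality and a union bound. Finite sums and running maxima of negligible sequences are negligible.

By (5), the drift $d_t=\mathbb E[n^\top w_t\mid\mathcal F_{t-1}]=\mu/s_{t-1}+\kappa\,\partial_2f(\theta_{t-1})$ satisfies
$$0\le d_t\le\mu I_t+3\mu\kappa^2.$$
Unrolling the recursion for $x_t$ and using (3),
$$x_T=\max_{0\le j\le T}\Big(-\sum_{t=j+1}^Tn^\top m_t\Big)\le6\chi+2\max_{j\le T}\Big|\sum_{t\le j}(n^\top w_t-d_t)\Big|,$$
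so $x_T$ is negligible.

Let $X_t=x_t-\chi n^\top m_t+3\chi+3$. Then $3\le X_t\le x_t+6\chi+3$, and $X_t\ge X_{t-1}-n^\top w_t$ by (3). The function $\phi(X)=\int_0^X\min\{u,U\}\,du$ is convex and increasing on $[0,\infty)$. When $I_t=1$, both $X_{t-1}$ and $X_{t-1}-n^\top w_t$ lie in $[0,U]$, where $\phi$ is quadratic. Therefore
$$\phi(X_t)\ge\phi(X_{t-1})-\phi'(X_{t-1})\,n^\top w_t+I_t/32.$$
Summing, and using $0\le\phi'\le U$ and $U\mu=1/64$, we get
$$\frac1{32}\sum_{t\le T}I_t\le\frac1{64}\sum_{t\le T}I_t+\frac{3\kappa^2T}{64}+\text{negligible}.$$
Thus $\sum_{t\le T}I_t\le3\kappa^2T+\text{negligible}$.

**Divergence.** By (3) and $\partial_2f\ge\mu\kappa/2$, we have $\sum_{t\le T}m_{t,2}\ge\mu\kappa T/2-\text{negligible}$. With (4), this gives a variable $Z\ge0$ of uniformly bounded expectation such that
$$\sum_{t\le T}(m_{t,2}-\Lambda_0I_t)\ge\mu\kappa T/8-Z\qquad\text{for all }T.$$
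Abel summation in (6) now yields
$$\theta_{T,2}\le\theta_{0,2}-\frac{\mu\kappa}8\sum_{t\le T}\alpha_t+\alpha_1Z.$$
The first claim follows because $f(\theta)\ge\mu\kappa|\theta_2|/2$ on $K$.

If $\theta_{0,2}\le-2$ and $\alpha_1\mathbb EZ\le1/2$, then with probability at least $1/2$ all iterates have $\theta_{t,2}\le-1$. On a half-plane, $R$ is at least the magnitude of the tangential component of $\nabla f$, which is at least $\mu\kappa/4$ in that region. This proves the second claim. ∎

### Proof of Theorem 3.2

Here $c,C>0$ denote constants depending only on $K$ and $\beta_1$.

**Geometry.** A full-dimensional closed convex set is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). As $K$ is not a box, one such point has an inward unit normal $n$ with two nonzero entries. After translating, and permuting and reflecting coordinates, this point is $0$ and $n_1,n_2>0$.

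The sets $LK$ increase with $L$, and their union is dense in $\{x:n^\top x\ge0\}$. In particular, $\ell_0e_1$ and $\ell_0e_2$ are interior to $K$ for some $\ell_0>0$. By convexity, there are $\kappa,r>0$ such that
$$x+\ell(e_i+w)\in K\quad\text{if }x\in K,\ \|x\|\le2r,\ 0\le\ell\le r,\ \|w\|\le\kappa,\ i\in\{1,2\}.\tag{7}$$

**The instance.** For a large constant $A$, let
$$S=\frac A\gamma\log\frac2\gamma,\qquad p=\frac1{4S},\qquad\tau=\min\{j\ge1:\beta_2^j\le S^{-4}\},\qquad\eta=p\tau.$$
We have $\frac1{3\gamma}\log\frac2\gamma\le\tau\le1+\frac4\gamma\log S$. For the lower bound, use $|\log\beta_2|\le2\gamma$ if $\beta_2\ge1/2$, and $\tau\ge1$ otherwise. Hence
$$\frac1{12A}\le\eta\le\frac{C\log A}A,\qquad S^{-2}\le16\eta^2.$$
We fix $A$, depending only on $K$ and $\beta_1$, so that $\eta$ is as small as required below.

Let $f$ be the convex $L$-smooth function with
$$\nabla f(\theta)=n/4+\operatorname{clip}(L\theta),$$
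where $\operatorname{clip}$ is the projection onto the centered ball of radius $1/4$. The constant $L\ge2/r$ is chosen later.

Let $b_t$ be i.i.d. Bernoulli$(p)$. A *spike* occurs at time $t$ if $b_t=1$ and the query point has norm at most $r$. At a spike, $g_{t,1}=-S$. All other gradient entries are $\pm1$, with probabilities that make $g_t$ unbiased. This is possible because $\|\nabla f\|\le1/2$ and $|\partial_1f+pS|\le1-p$. The oracle is bounded and memoryless, with $G^2=D+S/4$.

We have $P_t=\operatorname{diag}(\pi_t,1,\dots,1)$ with $\pi_t=v_{t-1,1}^{-1/2}\in[1/S,1]$. Spikes before time $t-\tau$ add at most $S^2\beta_2^\tau\le S^{-2}$ to $v_{t-1,1}$. Define
$$\bar\pi_t=\Big(1+(S^2-1)\gamma\sum_{j=0}^{\tau-1}\beta_2^jb_{t-1-j}\Big)^{-1/2},\qquad q=\mathbb E\bar\pi_t,\qquad Q=\operatorname{diag}(q,1,\dots,1).$$
For $j\le(\tau-1)/8$ we have $\beta_2^j\ge S^{-1/2}$. So $b_{t-1-j}=1$ for any such $j$ implies $\bar\pi_t\le1/2$. There are at least $\tau/8$ such indices. With a union bound for the other direction, this gives
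$$\eta/32\le1-q\le\eta.$$

**The wrong limit.** Let $\theta^\dagger$ be the projection of $-n/(4L)$ onto $K$ in the norm $\|\cdot\|_Q$. Then $L\theta^\dagger$ is the corresponding projection of $-n/4$ onto $LK$. As $L\to\infty$, it converges to the projection onto the half-space,
$$\frac14\Big(\frac{Q^{-1}n}{n^\top Q^{-1}n}-n\Big)=\frac{a\,n_1(e_1-n_1n)}{4(1+an_1^2)},\qquad a=\frac1q-1.$$
Since $0<n_1<1$, we can fix $L$ so that
$$c\eta\le L\|\theta^\dagger\|\le C\eta\le1/64.\tag{8}$$

Put $d(\theta)=L\|\theta-\theta^\dagger\|$. We claim that for $\theta\in K$,
$$\langle\theta-\theta^\dagger,Q\nabla f(\theta)\rangle\ge\tfrac12\|\theta-\theta^\dagger\|\min\{d(\theta),\tfrac18\}.\tag{9}$$
By the definition of $\theta^\dagger$, $\langle\theta-\theta^\dagger,Q\nabla f(\theta^\dagger)\rangle\ge0$. The difference $\nabla f(\theta)-\nabla f(\theta^\dagger)$ equals $L(\theta-\theta^\dagger)$ if $d(\theta)\le1/8$. It is always within $2L\|\theta^\dagger\|\le1/32$ of $\operatorname{clip}(L(\theta-\theta^\dagger))$. As $q\ge3/4$, (9) follows.

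**The mean step.** Fix an integer $J>\tau$ with $\beta_1^J(S+\sqrt D)\le\eta^2$. For $t>J+\tau$, put $s=t-J-\tau$ and $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. From now on, constants in $\mathcal O(\cdot)$ may depend on the instance, but not on $t$ or the learning rates.

Since $m$, $P$ and $P^{-1}$ are bounded, the iterates move by $\mathcal O(\alpha_s)$ between times $s$ and $t$. We take $\alpha_s$ so small that this movement, and every length $\ell$ used in (7) below, is at most $r/2$.

For $t-J<j\le t$, unbiasedness gives $\mathbb E_s[P_jg_j]=\mathbb E_s[P_j]\nabla f(\theta_s)+\mathcal O(\alpha_s)$. The variable $\bar\pi_j$ is independent of $\mathcal F_s$, and $\bar\pi_j-S^{-2}\le\pi_j\le1$. If $\|\theta_s\|\le r/2$, every $b_k=1$ with $s<k\le t$ is a spike, so $|\pi_j-\bar\pi_j|\le S^{-2}$. Unrolling $J$ steps of the momentum yields
$$\|\mathbb E_sm_t-Q\nabla f(\theta_s)\|\le C\eta^2+C\eta\,\mathbf 1\{\|\theta_s\|>r/2\}+\mathcal O(\alpha_s).\tag{10}$$
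The same expansion gives $\mathbb E_s\|m_t\|\le\sqrt D+pS+\eta^2\le C$.

**The weighted projection is nearly Euclidean.** Write $\theta_t=\Pi(y_t)+\alpha_t\xi_t$. We show that
$$\mathbb E_s\|\xi_t\|\le C\eta^2.\tag{11}$$
For the Euclidean projection, $\xi_t=0$, so consider the weighted one. If there is no spike in $[t-\tau,t-1]$, Lemma C.2 gives $\|\xi_t\|\le S^{-2}\|m_t\|$.

Suppose instead that there is a spike at some $j\in[t-\tau,t-1]$. Then $\theta_{j-1},\dots,\theta_{t-1}$ have norm at most $3r/2$. Separating the contributions of spikes, write
$$-m_k=a_ke_1+\zeta_k,\qquad a_k\ge0,\quad\|\zeta_k\|\le\sqrt D.$$
Applying (7) first with $i=1$ and then with $i=2$ shows that $y_t+\alpha_t(\sqrt D/\kappa)e_2\in K$. Both metrics give $e_2$ length one, and $P_t^{-1}\succeq I$. So both projections lie within $\alpha_t\sqrt D/\kappa$ of $y_t$, and $\|\xi_t\|\le2\sqrt D/\kappa$.

If in addition there is no spike in $[j-\tau,j-1]$, then $\pi_j\ge1/2$ and $a_j\ge(1-\beta_1)S/2$. As the learning rate is non-increasing, for each $k\in[j,t]$,
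$$\theta_{j-1}-\sum_{i=j}^k\alpha_im_i=\theta_{j-1}+\ell(e_1+w),\qquad\|w\|\le\frac{2(\tau+1)\sqrt D}{(1-\beta_1)S}\le C\eta\le\kappa.$$
By (7), all these points are feasible. No projection is active from time $j$ to $t$, so $\xi_t=0$.

Thus a recent spike contributes to $\xi_t$ only if two of $b_{t-2\tau},\dots,b_{t-1}$ equal one. This has conditional probability at most $2\eta^2$, which proves (11).

**Concentration at the wrong limit.** Let $\delta_0=C_1\eta^2$ and $\Phi(\theta)=\cosh\big((d(\theta)-\delta_0)_+\big)-1$. The gradient of $\Phi$ and its local Lipschitz constant are $\mathcal O(1+\Phi)$. Since $\Pi$ is nonexpansive, $d(\theta_t)\le d(y_t)+L\alpha_t\|\xi_t\|$. Therefore
$$\Phi(\theta_t)\le\Phi(\theta_{t-1})-\alpha_t\langle\nabla\Phi(\theta_s),m_t\rangle+\alpha_t\|\nabla\Phi(\theta_s)\|\|\xi_t\|+\mathcal O(\alpha_t\alpha_s)(1+\Phi(\theta_s)).$$

The vector $\nabla\Phi(\theta_s)$ vanishes if $d(\theta_s)\le\delta_0$. Otherwise it points along $\theta_s-\theta^\dagger$ and has norm at least $L\Phi(\theta_s)$. Note that $d(\theta_s)\le1/8$ implies $\|\theta_s\|\le r/2$. Choose $C_1$ large compared with the constants in (10) and (11). For small $\eta$, (9)–(11) then give
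$$\langle\nabla\Phi(\theta_s),\mathbb E_sm_t\rangle-\|\nabla\Phi(\theta_s)\|\,\mathbb E_s\|\xi_t\|\ge\big(\delta_0/4-\mathcal O(\alpha_s)\big)\|\nabla\Phi(\theta_s)\|.$$
Replacing $\Phi(\theta_s)$ by $\Phi(\theta_{t-1})$ costs $\mathcal O(\alpha_s)(1+\Phi(\theta_{t-1}))$. Hence, for small $\alpha_s$,
$$\mathbb E\Phi(\theta_t)\le(1-\alpha_tL\delta_0/8)\,\mathbb E\Phi(\theta_{t-1})+\mathcal O(\alpha_t\alpha_s).$$

For the diminishing rates in the theorem, this gives $\mathbb E\Phi(\theta_t)\to0$. For a small constant $\alpha$ and $\theta_0=\theta^\dagger$, $\Phi$ vanishes during the first $J+\tau$ steps, and so $\sup_t\mathbb E\Phi(\theta_t)=\mathcal O(\alpha)$. Thus $d(\theta_t)\le2\delta_0$ with probability at least $1/2$, for all large $t$ in the first case and for all $t$ in the second.

On this event, $\theta_t-\nabla f(\theta_t)/L=-n/(4L)$, whose Euclidean projection is $0$. By (8),
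$$R(\theta_t)=L\|\theta_t\|\ge c\eta-2C_1\eta^2\ge c\eta/2.$$
Since $\eta\ge1/(12A)$ and $G^2\le CA\gamma^{-1}\log(2/\gamma)$, the theorem follows. ∎

### Proof of Theorem 3.3

On a box the two projections coincide. Fix $\rho=2L\sqrt{\Gamma/\epsilon}\ge2L$, which is used only in the analysis. Let
$$W(z)=\min_{x\in K}\Big\{f(x)+\frac\rho2\|x-z\|^2\Big\},$$
with minimizer $\hat z$. Then $\nabla W(z)=\rho(z-\hat z)$ and $\hat z=\Pi(z-\nabla f(\hat z)/\rho)$. Monotonicity of the normal cone gives
$$(\rho-L)\|\hat z-\hat z'\|^2\le\rho\langle z-z',\hat z-\hat z'\rangle.$$
As $\rho\ge2L$, this makes $z\mapsto z-\hat z$ nonexpansive, so $\nabla W$ is $\rho$-Lipschitz.

We apply Lemma C.1 with $z_t=\theta_t$ and $u_t=0$. Condition (i) holds because $\|x-\Pi(z)\|\le\|x-z\|$ for $x\in K$, and (iii) is trivial.

For (ii), let $\theta\in K$ and $a=\rho(\theta-\hat\theta)$. Since $K$ is a box, the optimality condition holds coordinatewise: $(\partial_if(\hat\theta)-a_i)a_i\ge0$. So for every positive diagonal $P$,
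$$\langle a,P\nabla f(\theta)\rangle\ge\langle a,P(a+\xi)\rangle,\qquad\xi=\nabla f(\theta)-\nabla f(\hat\theta),$$
and $\|\xi\|\le\min\{L\|a\|/\rho,2G\}$.

Finally, $W(\theta_0)-\inf W\le f(\theta_0)-\psi_{\inf}$, and
$$R(\theta)\le\rho\|\theta-\Pi(\theta-\nabla f(\theta)/\rho)\|\le\|a\|+\|\xi\|\le\tfrac32\|a\|.$$
Condition (1) holds for large $T$, so the lemma gives the claim. ∎

### Proof of Theorem 4.1

Let $W$ be as in (2). Its minimum is attained at $\theta=\operatorname{prox}_{h/\rho}(z)$. Since $\rho\ge2L$, its maximum is attained at the unique point $\bar z$ with $\nabla f(\bar z)=\rho(\bar z-z)$. With $u=\rho(z-\theta)\in\partial h(\theta)$,
$$\nabla W(z)=u+\nabla f(\bar z)=\rho(\bar z-\theta).\tag{12}$$
The map $z\mapsto u$ is $\rho$-Lipschitz, and $z\mapsto\bar z$ is $2$-Lipschitz. Hence $\nabla W$ is $2\rho$-Lipschitz.

Taking $x=\theta$ in the maximum gives $W(z)\ge\psi(\theta)\ge\psi_{\inf}$. Taking $x=z_0$ in the minimum, and using that $f$ is $G$-Lipschitz, gives $W(z_0)\le\psi(z_0)+G^2/(2\rho)$. So $W(z_0)-\inf W\le\Delta$.

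By (12),
$$\nabla f(\theta)+u=\nabla W(z)+\xi,\qquad\|\xi\|=\|\nabla f(\theta)-\nabla f(\bar z)\|\le\min\Big\{\frac L\rho\|\nabla W(z)\|,\,2G\Big\}.$$
This is condition (ii) of Lemma C.1. Condition (i) holds with equality, and (iii) follows from (12). Since $\nabla f(\theta)+u\in\partial\psi(\theta)$, we have $\operatorname{dist}(0,\partial\psi(\theta))\le\frac32\|\nabla W(z)\|$. Multiplying the bound of the lemma by $9/4$ completes the proof. ∎

## C Lemmas

**Lemma C.1.** *Let Assumptions 2.2 and 2.4 and condition (1) hold. Let $W$ be bounded below, with a $2\rho$-Lipschitz gradient. Let $z_t,u_t,\xi_t$ be adapted, with $z_0$ deterministic. Put*
$$a_t=\nabla W(z_t),\qquad w_t=P_t(g_t+u_{t-1}),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)w_t,\qquad m_0=0.$$
*Suppose that:*

- *(i) $\|z_t-z_{t-1}\|\le\alpha\|m_t\|$ and $W(z_t)\le W(z_{t-1}-\alpha m_t)$;*
- *(ii) $\langle a_t,P_{t+1}(\nabla f(\theta_t)+u_t)\rangle\ge\langle a_t,P_{t+1}(a_t+\xi_t)\rangle$ and $\|\xi_t\|\le b_t:=\min\{L\|a_t\|/\rho,2G\}$;*
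- *(iii) $\|P_{t+1}u_t\|\le\|P_{t+1}a_t\|+G/\epsilon$.*

*Then, with $\Delta_W=W(z_0)-\inf W$,*
$$\frac1T\sum_{t=0}^{T-1}\mathcal E(\|a_t\|)\le4\Gamma\left(\frac{\Delta_W}{\alpha T}+\frac{8\alpha\lambda G^2}{\epsilon^2}+\frac{2G^2}{\gamma\epsilon T}\right).$$

*Proof.* Sums run over $t=1,\dots,T$. Let
$$A=\sum\mathbb E\|a_{t-1}\|_{P_t}^2,\qquad B=\sum\mathbb Eb_{t-1}^2,\qquad M=\frac{2A}\epsilon+\frac{8G^2T}{\epsilon^2}.$$
By (iii), $\|w_t\|\le\|P_ta_{t-1}\|+(\|g_t\|+G)/\epsilon$. With (i), induction shows that these quantities are finite. Since $P_t\preceq I/\epsilon$, convexity gives
$$\sum\mathbb E\|m_t\|^2\le\sum\mathbb E\|w_t\|^2\le M.$$

*Descent.* By (3) and summation by parts,
$$\sum\langle a_{t-1},w_t\rangle=\sum\langle a_{t-1},m_t\rangle+\chi\sum\langle a_{t-1}-a_t,m_t\rangle+\chi\langle a_T,m_T\rangle.$$
Smoothness and (i) bound the three terms:
$$
\begin{aligned}
\alpha\langle a_{t-1},m_t\rangle&\le W(z_{t-1})-W(z_t)+\rho\alpha^2\|m_t\|^2,\\
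\langle a_{t-1}-a_t,m_t\rangle&\le2\rho\alpha\|m_t\|^2,\\
\alpha\chi\langle a_T,m_T\rangle&\le\frac{\|a_T\|^2}{4\rho}+\rho\alpha^2\chi^2\|m_T\|^2\le W(z_T)-\inf W+\rho\alpha^2\chi^2\|m_T\|^2.
\end{aligned}
$$
As $P_t$ is $\mathcal F_{t-1}$-measurable, (ii) and Young's inequality give
$$\mathbb E\langle a_{t-1},w_t\rangle\ge\tfrac12\mathbb E\|a_{t-1}\|_{P_t}^2-\tfrac1{2\epsilon}\mathbb Eb_{t-1}^2.$$
Using $1+\chi=(1-\beta_1)^{-1}$, we obtain
$$\frac A2\le\frac B{2\epsilon}+\frac{\Delta_W}\alpha+\frac{\rho\alpha M}{(1-\beta_1)^2}.\tag{13}$$

*Absorbing the relative error.* Let $Y_t=(\epsilon^2+\sum_iv_{t,i})^{1/2}$. Then $P_t\succeq I/Y_{t-1}$ and $\mathbb E[Y_t^2\mid\mathcal F_{t-1}]\le\beta_2Y_{t-1}^2+\gamma\Gamma^2$, so $\mathbb EY_t^2\le\Gamma^2$. Concavity of the square root and the AM–GM inequality give
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]-Y_{t-1}\le\frac\gamma2\Big(\frac{\Gamma^2}{Y_{t-1}}-Y_{t-1}\Big)\le\gamma\Gamma\Big(\frac\Gamma{Y_{t-1}}-1\Big).$$
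Multiply by $b_{t-1}^2/(\gamma\Gamma)$, take expectations and sum by parts:
$$B\le\Gamma\sum\mathbb E\frac{b_{t-1}^2}{Y_{t-1}}+\frac1{\gamma\Gamma}\Big(\mathbb E[b_0^2Y_0]+\sum\mathbb E\big[|b_t^2-b_{t-1}^2|\,Y_t\big]\Big).$$
The first term is at most $\Gamma(L/\rho)^2A\le\epsilon A/4$. By (i), $|b_t^2-b_{t-1}^2|\le8GL\alpha\|m_t\|$. The Cauchy–Schwarz inequality bounds the last sum by $8GL\alpha\Gamma\sqrt{TM}$, which is at most $3L\alpha\Gamma\epsilon M$ because $M\ge8G^2T/\epsilon^2$. Hence
$$B\le\frac{\epsilon A}4+\frac{4G^2+3L\alpha\epsilon M}\gamma.$$

Substituting into (13) gives $\frac38A\le\Delta_W/\alpha+2G^2/(\gamma\epsilon)+\alpha\lambda M$. By (1), $\alpha\lambda M\le A/8+8\alpha\lambda G^2T/\epsilon^2$. Therefore
$$A\le\frac{4\Delta_W}\alpha+\frac{8G^2}{\gamma\epsilon}+\frac{32\alpha\lambda G^2T}{\epsilon^2}.$$

Finally, Hölder's inequality, used as in Taniguchi et al. (2024), gives
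$$\mathcal E(\|a_{t-1}\|)\le\mathbb E\Big[\frac{\|a_{t-1}\|^2}{Y_{t-1}}\Big]\big(\mathbb EY_{t-1}^2\big)^{1/2}\le\Gamma\,\mathbb E\|a_{t-1}\|_{P_t}^2.$$
Summing over $t$ proves the lemma. ∎

**Lemma C.2.** *Let $H\succeq I$, and let $x'$ be the projection of $y$ onto $K$ in the norm $\|\cdot\|_H$. Then $\|x'-\Pi(y)\|\le\|H-I\|\operatorname{dist}(y,K)$.*

*Proof.* Let $x=\Pi(y)$. The optimality conditions are $\langle H(y-x'),x-x'\rangle\le0$ and $\langle y-x,x'-x\rangle\le0$. They give
$$\|x'-x\|^2\le\|x'-x\|_H^2\le\langle H(y-x),x'-x\rangle\le\langle(H-I)(y-x),x'-x\rangle.$$
The claim follows from the Cauchy–Schwarz inequality. ∎
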